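# The number of extreme forms needed to represent a PSD-completely positive matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cone of PSD-completely positive matrices is generated by the matrices $(\operatorname{vec}Z)(\operatorname{vec}Z)'$, where $Z$ is real, positive semi-definite and of order $p$. Mesbahi and Papavassilopoulos introduced it to reformulate the Bilinear Matrix Inequality, and noted that about $p^4/2$ generators suffice to represent any of its elements. We show that the best possible number is $\frac18p^4+\frac14p^3-\frac58p^2+O(p)$, which is the dimension of the cone less $p^2+O(p)$. The same estimate holds for the largest dimension of a polyhedral face and for the length of a longest chain of faces.

*Keywords:* Bilinear matrix inequalities; Completely positive cones; Carathéodory number; Linear programming over cones

## 1. Introduction

The Bilinear Matrix Inequality (BMI) asks for vectors $x,y$ that make $\sum_{i,j}x_iy_jH_{ij}$ positive definite, the $H_{ij}$ being given symmetric $p\times p$ matrices. Mesbahi and Papavassilopoulos [10] recast it as a search for an extreme form (an extreme ray) of the cone

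$$\mathcal B=\Big\{\sum_{i=1}^t(\operatorname{vec}Z_i)(\operatorname{vec}Z_i)'\ \Big|\ Z_i\succeq0,\ t\ge1\Big\}$$

in the feasible set of a linear program over $\mathcal B$ (a Cone-LP). They proposed a closer study of this cone.

Call the least number of terms in such a representation of $X$ its *length*. The largest length, $\kappa_p$, is the Carathéodory number of $\mathcal B$. The proof of [10, Lemma 8] uses $\kappa_p\le1+p^2(p^2+1)/2$. This bound can at once be replaced by

$$D=\dim\mathcal B=\tfrac12\bar p(\bar p+1)=\tfrac18(p^4+2p^3+3p^2+2p),\qquad \bar p=\tfrac12p(p+1).$$

Three questions remain:

1. How far below $D$ can the bound be brought?
2. Is the length comparable to the rank, which is at most $\bar p$, or does $\mathcal B$ have large polyhedral faces?
3. Does a system of few linear equations over $\mathcal B$ have a short solution, as it does over the positive semi-definite cone [2,13]?

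Let $\pi_p$ be the largest dimension of a polyhedral face of $\mathcal B$, and $\ell_p$ the largest number of strict inclusions in a chain of nonempty faces. Our main result is that, for an absolute constant $C$ and all $p\ge16$,

$$D-p^2-Cp\ \le\ \pi_p\ \le\ \kappa_p\ \le\ \ell_p\ \le\ D-p^2+p. \tag{1}$$

The term $p^2$ comes from complementarity. If a quadratic form $Q$ is nonnegative on the positive semi-definite cone, each of its zeros there satisfies the $p^2$ quadratic equations $Z\,\nabla Q(Z)=0$. Their number is the Lyapunov rank of that cone [6]. By (1), these equations account for the whole difference between the dimension and the Carathéodory number, up to $O(p)$.

The corresponding problem for ordinary completely positive matrices of order $n$ is that of the maximal cp-rank. Barioli and Berman [1] gave the upper bound $n(n+1)/2-1$ for $n\ge2$. Bomze, Schachinger and Ullrich [3] proved the estimate $n^2/2+O(n^{3/2})$, and Lavi [9] has recently reduced the gap to linear order. Nishijima [11] showed that this cone has a chain of faces of every dimension. By (1), $\mathcal B$ has no such chain for $p\ge16$.

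For $\mathcal B$, facial exposedness has been studied [12], but we know of no work on $\kappa_p$. The best lower bound we can extract from the literature comes from the rank one matrices $Z$. They generate a face, the cone of fourth moments, where the grid constructions of Riener and Schweighofer [14] and of di Dio and Kummer [4] give length $(1-o(1))p^4/24$. That face has only about a third of the dimension of $\mathcal B$.

From [3,4,14] we take the idea of obtaining lower bounds from nonnegative forms with finitely many zeros. The difficulty here is that a single linear equation satisfied by all the zeros already costs $\bar p$ dimensions, so sums of squares of linear forms cannot give (1). We instead build a core of fixed order whose zeros are in general position. To it we attach small blocks, each of which has two positions over every zero of the core.

Section 2 collects definitions and notation. Section 3 constructs the polyhedral face, and Section 4 bounds the chains of faces. Section 5 gives the consequences for the Cone-LP, and the last section lists what remains open.

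## 2. Preliminaries

### 2.1. Faces and regular minimizers

Write $[Z]=(\operatorname{vec}Z)(\operatorname{vec}Z)'$. A *form* means a quadratic form in the entries of a symmetric matrix. We identify a form $Q$ with the linear functional $[Z]\mapsto Q(Z)$ on the span of $\mathcal B$. The $D$ monomials $Z_{ij}Z_{kl}$ are a basis of the forms. A form is *copositive* if it is nonnegative for $Z\succeq0$, and its *zeros* are always taken among the matrices $Z\succeq0$.

**Remark 1.** If $Q(VV')=0$ for all $V$ in a nonempty open subset of $\mathbb R^{p\times2}$, then $Q=0$. Indeed, the identity then holds for all $V$. Hence the polarization of $Q$ vanishes on all pairs $(xx',yy')$, and the matrices $xx'$ span the symmetric matrices.

The cone $\mathcal B$ is closed and pointed, and its extreme forms are spanned by the nonzero $[Z]$, $Z\succeq0$ [10, Lemmas 8 and 9]. The *generators* of a face $F$ are the matrices $Z\succeq0$ with $[Z]\in F$. The following inequalities are standard; for the second see Ito and Lourenço [8].

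**Proposition 2.** $\pi_p\le\kappa_p\le\ell_p$.

**Proof.** A polyhedral face $F$ has finitely many extreme forms, and only these can occur in a representation of a point of $F$. Some point of $F$ lies outside every subspace spanned by fewer than $\dim F$ of them. This gives the first inequality.

If $X$ is in the relative interior of a face $F\ne\{0\}$, subtract from it the largest multiple of a nonzero $[Z]\in F$ that leaves it in $F$. The remainder lies in a proper face of $F$. Repeating this step gives the second inequality. □

We shall minimize real analytic functions $f(\xi,\Sigma)$ over a vector $\xi$ and a matrix $\Sigma\succeq0$. Call $(\xi_0,0)$ a *regular minimizer* if at this point

$$\nabla_\xi f=0,\qquad H:=\nabla^2_\xi f\succ0,\qquad \nabla_\Sigma f\succ0.$$

Suppose that $f$ depends analytically on parameters. For nearby parameter values, $f$ has exactly one minimizer in a fixed neighborhood of $(\xi_0,0)$, and it is regular and analytic in the parameters. The last inequality forces $\Sigma=0$, and the implicit function theorem does the rest. To first order, a perturbation $\delta f$ changes the minimum value and the minimizer by

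$$\delta f(\xi_0,0)\qquad\text{and}\qquad -H^{-1}\nabla_\xi\,\delta f(\xi_0,0). \tag{2}$$

### 2.2. Notation

| Symbol | Meaning |
|---|---|
| $A'$ | Transpose of $A$ |
| $A\bullet B$, $\Vert A\Vert$ | Trace inner product and its norm |
| $\mathbb S^p$ | Real symmetric $p\times p$ matrices |
| $Z_{IJ}$ | Submatrix with rows in $I$ and columns in $J$ |
| $e_1,e_2$, $\langle\cdot,\cdot\rangle$ | Standard basis and inner product of $\mathbb R^2$ |
| $\mathbf 1$ | Vector of ones |

The rows of a matrix with two columns are treated as vectors in $\mathbb R^2$.

## 3. The construction of a large polyhedral face

### 3.1. The core

**Lemma 3.** *For all large $g$ there is a family $\mathcal S$ of $N\ge g^{9/4}/50$ four-element subsets of $\{1,\dots,g\}$ such that:*

1. *Distinct members share at most two elements.*
2. *For $S\in\mathcal S$ and $k\notin S$, there is a triple $T\subset S$ such that no other member contains three elements of $T\cup\{k\}$.*

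**Proof.** Select each four-element set independently with probability $g^{-7/4}$. The expected number selected is $(1+o(1))g^{9/4}/24$. The expected number of selected pairs sharing three elements is $O(g^{5-7/2})$. The expected number of triples of distinct selected sets with

$$|S\cap S_1|=|S\cap S_2|=2,\qquad S_1\cap S_2\not\subset S$$

is $O(g^{7-21/4})$. Delete one set from each such pair and triple. For some outcome enough sets remain, and they satisfy property 1.

Given $S$ and $k\notin S$, at most one remaining set $S_1$ contains $k$ and two elements of $S$. Obtain $T$ by removing from $S$ an element of $S\cap S_1$, or any element if there is no such $S_1$. □

Put $h=2g+2$, and let $V_0\in\mathbb R^{h\times2}$ have rows $e_1,e_2,0,\dots,0$. The next lemma provides far more than $h^2$ zeros that can be moved freely.

**Lemma 4.** *For every neighborhood $\mathcal O$ of $V_0$ there is a nonempty open set $\mathcal U\subset\mathcal O^N$ such that every $(V_1,\dots,V_N)\in\mathcal U$ has the following properties:*

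1. *Some copositive form on $\mathbb S^h$ has as its zeros exactly the nonnegative multiples of the $V_\lambda V_\lambda'$, $1\le\lambda\le N$.*
2. *For any $\psi_\lambda\in\mathbb R^2$ and $\beta_\lambda\in\mathbb R$ there are a linear map $L:\mathbb S^h\to\mathbb R^h$ and a form $q$ with $V_\lambda'L(V_\lambda V_\lambda')=\psi_\lambda$ and $q(V_\lambda V_\lambda')=\beta_\lambda$ for all $\lambda$.*

**Proof.** Label the indices by pairs $i\alpha$, with $0\le i\le g$ and $\alpha\in\{1,2\}$, beginning with $01$ and $02$. Consider the copositive form

$$
\begin{aligned}
Q_0(Z)={}&\sum_{i\ge1,\ \alpha}\Big(Z_{0\alpha,0\alpha}Z_{i\alpha,i\alpha}-Z_{0\alpha,i\alpha}^2+(Z_{i\alpha,i\alpha}-Z_{0\alpha,i\alpha})^2\Big)\\
&+(Z_{01,01}-Z_{02,02})^2+Z_{01,02}^2\\
&+\sum_{i\ge1}(Z_{01,i1}-Z_{02,i2})^2+\Big(\sum_{i\ge1}Z_{01,i1}-4Z_{01,01}\Big)^2 .
\end{aligned}
$$

A zero with $Z_{01,01}=0$ is the zero matrix. The zeros with $Z_{01,01}=1$ are the matrices $Z_S=V_SV_S'$, where $S$ is any four-element subset of $\{1,\dots,g\}$. Here row $i\alpha$ of $V_S$ is $e_\alpha$ for $i\in S\cup\{0\}$, and is zero otherwise.

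Near $Z_S$, write a matrix $Z\succeq0$ with $Z_{01,01}=1$ as $VV'+(0\oplus\Sigma)$. Here $\Sigma\succeq0$ is the Schur complement of the leading $2\times2$ block, and $V$ is near $V_S$ with first row $e_1$. Let $\xi$ consist of the other rows $v_{i\alpha}$ of $V$.

In these coordinates $Z_S$ is a regular minimizer of $Q_0$. The gradient in $\Sigma$ is the identity. For $\Sigma=0$, the form is a sum of squares of functions that include

$$|v_{02}|^2-1,\quad\langle e_1,v_{02}\rangle,\quad\det(v_{0\alpha},v_{i\alpha}),\quad|v_{i\alpha}|^2-\langle v_{0\alpha},v_{i\alpha}\rangle .$$

Their Jacobian in $\xi$ is block triangular and nonsingular.

We claim that the values and the $\xi$-gradients of a form can be prescribed arbitrarily at the points $Z_S$, $S\in\mathcal S$. By duality and Euler's identity, it suffices to prove the following. If matrices $Y_S=V_SW_S'+W_SV_S'$ satisfy

$$\sum_{S\in\mathcal S}\nabla Q(Z_S)\bullet Y_S=0\quad\text{for every form }Q, \tag{3}$$

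then all $Y_S$ vanish. We apply (3) to the monomials $Q=Z_{k\alpha,a\beta}Z_{b1,c1}$.

First let $k\notin S\cup\{0\}$, and let $\{a,b,c\}$ be the triple given by Lemma 3. At any other member of $\mathcal S$, two of the four rows involved vanish, so that member contributes nothing. Thus (3) says that row $k\alpha$ of $W_S$ is orthogonal to $e_\beta$. Consequently each $W_S$ is supported on the rows belonging to $S\cup\{0\}$.

Next let $k\in S\cup\{0\}$, and let $a,b,c\in S$ be distinct. Every other member misses one of $a,b,c$, and now contributes nothing. Hence

$$(Y_S)_{k\alpha,a\beta}+\delta_{\alpha\beta}(Y_S)_{b1,c1}=0 .$$

Put $y_{ab}=(Y_S)_{a1,b1}$. The choice $\alpha=\beta=1$, $k=b$ gives $y_{ab}=-y_{bc}=y_{ca}=-y_{ab}$, so these entries vanish. It follows that columns $a1$ and $a2$ of $Y_S$ vanish. Moreover, $Y_S$ vanishes as a bilinear form on $\ker V_S'$, and this kernel together with those two coordinate vectors spans $\mathbb R^h$. So $Y_S=0$, proving the claim.

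For $Q$ near $Q_0$, let $\xi_S(Q)$ and $\varphi_S(Q)$ be the minimizer and the minimum value near $Z_S$. By (2) and the claim, the map $Q\mapsto(\varphi_S,\xi_S)_{S\in\mathcal S}$ is a submersion near $Q_0$. The manifold defined by $\varphi_S=0$, $S\in\mathcal S$, has at $Q_0$ the tangent vector

$$\sum_{\{a<b<c<d\}\notin\mathcal S}Z_{a1,b1}Z_{c1,d1},$$

along which every $\varphi_S$ with $S\notin\mathcal S$ has derivative one.

Arbitrarily near $Q_0$, this manifold therefore has a nonempty open subset on which all these other $\varphi_S$ are positive. By compactness, the forms in this subset are copositive and have exactly $N$ rays of zeros. Their minimizers $(\xi_S)_{S\in\mathcal S}$ fill an open set. Multiplying each factor $V$ on the right by a scaled rotation near the identity, we obtain an open set of $N$-tuples with property 1, arbitrarily near $(V_S)_{S\in\mathcal S}$.

Property 2 is an open condition, and it holds at $(V_S)_{S\in\mathcal S}$. For $S=\{a,b,c,d\}$, take $q=Z_{a1,b1}Z_{c1,d1}$, and let $L(Z)$ be $Z_{b1,c1}$ times the coordinate vector $a\beta$. These give $1$ and $e_\beta$ at $S$, and zero at the other members.

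Finally, both properties survive the multiplication of all factors on the left by one invertible matrix. The matrix $\operatorname{diag}(1,1,\varepsilon,\dots,\varepsilon)$ moves them into $\mathcal O$. □

From now on $h$ is a fixed large integer, and $K=\{1,\dots,h\}$ is called the *core*.

### 3.2. Attaching a block

A *block* is a set $I$ of $n\in\{2,3\}$ indices outside the core. Let $\theta$ be a combination of monomials having two indices in $K$ and two in $I$, counted with multiplicity. Put

$$q_\theta(Z)=\Vert Z_{II}-Z_{11}\mathbf 1\mathbf 1'\Vert^2+\sum_{a\in I}(Z_{11}Z_{aa}-Z_{1a}^2)+\theta(Z).$$

If $Z_{KK}=VV'$ with $V\in\mathbb R^{h\times2}$ of rank two, its positive semi-definite extensions to $K\cup I$ are

$$Z_{IK}=vV',\qquad Z_{II}=vv'+\Sigma,\qquad v\in\mathbb R^{n\times2},\quad\Sigma\succeq0.$$

For $\psi\in\mathbb R^{n\times2}$, define

$$f(v,\Sigma)=q_\theta(Z)+\psi\bullet v,\qquad \Phi(v)=\Vert vv'\Vert^2 .$$

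**Lemma 5.** *There are open balls $\mathcal O\ni V_0$ and $\Theta\ni0$, and an analytic map $b=b(V,\theta)\in\mathbb R^{n\times2}$ on $\mathcal O\times\Theta$, such that:*

1. *The rows of $b$ are close to $e_1$, and for $\psi=0$ the point $(b,0)$ is a regular minimizer of $f$.*
2. *If $c\bullet\nabla\Phi(b)=0$, then for every small $\eta$ there is a $\psi$ for which $f$ has exactly two global minimizers $(v^\pm,0)$, where*

$$v^\pm=\pm b+\eta c+O(\eta^2). \tag{4}$$

**Proof.** For $V=V_0$, $\theta=0$ and $\psi=0$,

$$f=\Vert vv'+\Sigma-\mathbf 1\mathbf 1'\Vert^2+\operatorname{trace}\Sigma+|ve_2|^2 .$$

Its global minimizers are $(\pm\mathbf 1e_1',0)$, and both are regular. For nearby parameters, $f=\Vert Z_{II}\Vert^2+O(1+\Vert Z_{II}\Vert)$ uniformly. Hence every global minimizer is one of two regular local minimizers $(v^\pm,0)$. When $\psi=0$, the function $f$ is even in $v$, so $v^\pm=\pm b$. This defines $b$.

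Fix $V$ and $\theta$, and let $H$ be the common Hessian at $\pm b$. For $\psi=0$, the function $f(v,0)$ is the sum of $\Phi(v)$, a quadratic form in $v$, and a constant. Euler's identity and stationarity give $Hb=2\nabla\Phi(b)$.

By (2), the difference of the two minimum values has gradient $2b$ at $\psi=0$. The two values therefore agree on a hypersurface through $\psi=0$ with normal $b$. Since $(Hc)\bullet b=0$, this hypersurface contains a curve $\psi=-\eta Hc+O(\eta^2)$. Along it, (2) gives (4). □

We use the same ball $\mathcal O$ for both block sizes. A direction $c$ with $c\bullet\nabla\Phi(b)=0$ is called *admissible*.

**Remark 6.** Suppose that a quadratic form $P$ on $\mathbb R^{n\times2}$ has zero derivative in all admissible directions, at all points $b$ of a nonempty open set. Then $P=0$.

Indeed, $\nabla P$ and $\nabla\Phi$ are then parallel everywhere. Euler's identity gives $2\Phi\nabla P=P\nabla\Phi$, so $P^2/\Phi$ is constant away from the origin. But $\Phi$ is not a multiple of a square, since it restricts to $s^4+t^4$ on the matrices whose nonzero rows are $se_1$ and $te_2$.

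### 3.3. Relations among several blocks

Let $p\ge h+2$. Divide the indices outside the core into blocks $I_1,\dots,I_m$ of sizes $n_t\in\{2,3\}$. For $A\subset\{1,\dots,m\}$, let $\mathcal Q_A$ be spanned by the monomials that involve exactly the blocks in $A$, and possibly the core. The space of forms is the direct sum of the $\mathcal Q_A$ with $|A|\le4$.

If $|A|\ge2$, a monomial in $\mathcal Q_A$ has at most two core indices, so $\dim\mathcal Q_A=O(h^2)$ with an absolute constant. By Lemma 3, we may fix $h\ge26$, independently of $p$, so that

$$\dim\mathcal Q_A\le N\qquad(|A|\ge2). \tag{5}$$

Regard a monomial $\mu\in\mathcal Q_A$ as a polynomial in $V,v_1,\dots,v_m$, by evaluating it on the Gram matrix of all their rows. Differentiate it once in $v_t$, in a direction $c_t$, for each $t\in A$ in which it has even degree. Then set $v_t=b(V,\theta_t)$ for all $t\in A$. Denote the result by $\widehat\mu$, and extend this operation linearly to $\mathcal Q_A$. For fixed $\theta_t$, we view $\widehat P$ as a function of $V\in\mathcal O$ and of the admissible directions $c_t$.

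**Lemma 7.** *Let $2\le|A|\le4$. For suitable $\theta_t$ in the balls of Lemma 5, the map $P\mapsto\widehat P$ on $\mathcal Q_A$ is injective if $|A|\ge3$, and has a kernel of dimension at most $2n_tn_u$ if $A=\{t,u\}$.*

**Proof.** To each index $a$ in a block of $A$, assign two core indices $k(a),l(a)>2$, all distinct. Call the corresponding rows $k_a,l_a$ of $V$ *private*. For small $\varepsilon>0$, take

$$\theta_t=\varepsilon\sum_{a\in I_t}Z_{a,k(a)}Z_{a,l(a)} .$$

Let $b$ now denote the collection of rows $b_a$ of the matrices $b(V,\theta_t)$, $t\in A$. Locally, the graph of $V\mapsto b$ is defined by the stationarity equations

$$G_a:=g_a+\varepsilon\big(\langle b_a,l_a\rangle k_a+\langle b_a,k_a\rangle l_a\big)=0, \tag{6}$$

where $g_a$ depends only on $b$ and the first row of $V$.

Work near a point at which all private rows are small positive multiples of $e_1$. There $\langle b_a,k_a\rangle\langle b_a,l_a\rangle\ne0$. Equation (6) is affine in $l_a$, with determinant $2\varepsilon^2\langle b_a,k_a\rangle^2$. Thus $b$, the nonprivate rows and the $k_a$ are local coordinates on the graph. Let them range over a product of small balls.

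Fix $b$ and the nonprivate rows. The pairs $(k_a,l_a)$ then range independently over pieces of surfaces in $\mathbb R^4$. In an orthonormal basis whose first vector is parallel to $b_a$, such a surface has the equations

$$k^{(1)}l^{(1)}=\gamma_1\ne0,\qquad k^{(1)}l^{(2)}+k^{(2)}l^{(1)}=\gamma_2 .$$

It is parametrized by $k=(s,r)$ and $l=(\gamma_1/s,\ \gamma_2/s-\gamma_1r/s^2)$. Omit $k^{(1)}l^{(1)}$ and $k^{(1)}l^{(2)}$ from the fifteen monomials of degree at most two. Up to nonzero constants, the other thirteen have as their leading terms in $r$

$$1,\ s,\ s^2,\ s^{-1},\ s^{-2},\quad r,\ rs,\ rs^{-1},\ rs^{-2},\ rs^{-3},\quad r^2,\ r^2s^{-2},\ r^2s^{-4}.$$

They are therefore linearly independent. So the piece of surface lies in no affine hyperplane, and the two components of $G_a$ span the polynomials of degree at most two that vanish on it.

A polynomial of degree at most two that vanishes on a product of affinely spanning sets has no terms mixing two factors, as one sees by taking mixed differences. We obtain two facts:

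- **(a)** For fixed $b$, the corresponding matrices $V$ lie in no affine hyperplane.
- **(b)** For fixed $b$ and fixed nonprivate rows, a polynomial of degree at most two in the private rows that vanishes on the graph equals $\sum_a\langle\nu_a,G_a\rangle$ for some $\nu_a\in\mathbb R^2$.

Suppose that $\widehat P=0$. Sort the monomials of $P$ by the set $E\subset A$ of blocks in which they have even degree. The part of $\widehat P$ belonging to $E$ is multilinear in $(c_t)_{t\in E}$ and does not involve the other directions. Each part thus vanishes separately, and we may treat one $E$ at a time.

*Case 1: $|A|\ge3$ or $E\ne\emptyset$.* The blocks of $E$ have degree two, the other blocks of $A$ have degree one, and the core has degree at most one. Admissibility depends only on $b$. Hence by (a) the identity $\widehat P=0$ holds with $V$ arbitrary and independent of $b$. Applying Remark 6 to the blocks of $E$ in turn removes the derivatives. Remark 1 then gives $P=0$.

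*Case 2: $A=\{t,u\}$ and $E=\emptyset$.* Here $\widehat P$ is the restriction of $P$ to the graph, and (b) applies. Fix $a\in I_t$. The part of $P$ that is bilinear in $k_a,l_a$ is $k_a'Bl_a$, where

$$B=\sum_{i\in I_t,\ j\in I_u}\big(\alpha_{ij}b_ib_j'+\tilde\alpha_{ij}b_jb_i'+\beta_{ij}\langle b_i,b_j\rangle I_{2\times2}\big)$$

and $\alpha_{ij},\tilde\alpha_{ij},\beta_{ij}$ are coefficients of $P$. Comparison with (6) gives

$$B=\varepsilon(\nu_ab_a'+b_a\nu_a').$$

Thus $B$ is symmetric for all $b$ in an open set, which forces $\tilde\alpha_{ij}=\alpha_{ij}$. Also, its quadratic form vanishes on the line orthogonal to $b_a$, so that

$$\sum_{i,j}\big(2\alpha_{ij}\det(b_a,b_i)\det(b_a,b_j)+\beta_{ij}\langle b_i,b_j\rangle|b_a|^2\big)=0 .$$

The summands have different multidegrees in the rows of $b$, so each vanishes identically. Setting $b_i=b_j=b_a$ gives $\beta_{ij}=0$, and then $\alpha_{ij}=0$ for $i\ne a$.

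Consequently, if the $n_u$ coefficients $\alpha_{aj}$ vanish, then $B=0$ and $\nu_a=0$. The same argument applies to $a\in I_u$. Hence $2n_tn_u$ linear conditions on $P$ force every $\nu_a$ to vanish, for all $b$ and all nonprivate rows in our balls. By Remark 1 they force $P=0$. □

### 3.4. The dimension of the face

**Proposition 8.** *There is an absolute constant $C$ such that $\pi_p\ge D-p^2-Cp$ for all $p$.*

**Proof.** By enlarging $C$, we may assume $p\ge h+2$. We shall choose $\theta_t$ for each block, matrices $V_1,\dots,V_N\in\mathcal O$, and a direction $c_{t\lambda}$ admissible at each $b_{t\lambda}=b(V_\lambda,\theta_t)$. Parametrize $c_{t\lambda}$ as the orthogonal projection of a free matrix onto $\nabla\Phi(b_{t\lambda})^\perp$. All the parameters then range over a connected open set.

For $|A|\ge2$, let $M_A$ be the matrix whose entry in row $\lambda$ and column $\mu\in\mathcal Q_A$ is $\widehat\mu$, evaluated at $V_\lambda$ and the $c_{t\lambda}$. Any $r$ linearly independent functions remain independent on some $r$ points. By (5) and Lemma 7, there is therefore a choice of parameters for which

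$$\dim\ker M_A\le\begin{cases}2n_tn_u,&A=\{t,u\},\\0,&|A|\ge3.\end{cases} \tag{7}$$

The minors of $M_A$ are analytic, so (7) holds on an open dense set. Choose parameters for which it holds for every $A$, and for which $(V_1,\dots,V_N)$ lies in the set $\mathcal U$ of Lemma 4.

Let $Q_1(Z)$ be the copositive form of Lemma 4, applied to $Z_{KK}$. Fix a small $\eta>0$. For each $t$ and $\lambda$, Lemma 5 supplies a linear term $\psi_{t\lambda}$ and two minimizers $v_{t\lambda}^\pm$. By Lemma 4(2), there is a form

$$Q^{(t)}(Z)=q_{\theta_t}(Z)+\sum_{a\in I_t}Z_{aK}L_a(Z_{KK})+q^{(t)}(Z_{KK})$$

which, over each $Z_{KK}=V_\lambda V_\lambda'$, has the linear term $\psi_{t\lambda}\bullet v$ and the minimum value zero. Over $Z_{KK}=0$ it equals $\Vert Z_{I_tI_t}\Vert^2$. Thus $Q_2=\sum_tQ^{(t)}$ is nonnegative on the zeros of $Q_1$, and

$$F=\{X\in\mathcal B\mid Q_1\bullet X=Q_2\bullet X=0\} \tag{8}$$

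is a face of a face of $\mathcal B$, hence a face of $\mathcal B$.

For a nonzero generator of $F$, the Schur complement of the core has zero diagonal blocks and so vanishes. Up to scaling, the generators are therefore the Gram matrices $Z(\lambda,x)$ of the rows of

$$V_\lambda,\ v_{1\lambda}^{x_1},\ \dots,\ v_{m\lambda}^{x_m},\qquad 1\le\lambda\le N,\quad x\in\{\pm1\}^m .$$

So $F$ is polyhedral, and $D-\dim F$ is the dimension of the space of forms vanishing at all $Z(\lambda,x)$.

Let $P=\sum_AP_A$ be such a form, with $P_A\in\mathcal Q_A$. For all $A$ and $\lambda$,

$$2^{-m}\sum_x\Big(\prod_{t\in A}x_t\Big)P(Z(\lambda,x))=0 . \tag{9}$$

Only the components $P_{A_1}$ with $A_1\supset A$ contribute to (9). The system is thus block triangular, and its nullity is at most the sum of the nullities of its diagonal blocks.

Consider the diagonal block of a set $A$ with $|A|\ge2$. For a homogeneous polynomial $\rho$ in one $v_t$, equation (4) gives

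$$\tfrac12\big(\rho(v^+)-\rho(v^-)\big)=\begin{cases}\rho(b)+O(\eta),&\deg\rho\text{ odd},\\ \eta\,\nabla\rho(b)\bullet c+O(\eta^2),&\deg\rho\text{ even}.\end{cases}$$

Divide the column of each monomial by $\eta^e$, where $e$ counts the blocks of $A$ in which it has even degree. The resulting matrix tends to $M_A$ as $\eta\to0$, so for small $\eta$ its nullity obeys (7). Therefore

$$D-\dim F\le\sum_{t<u}2n_tn_u+\sum_{|A|\le1}\dim\mathcal Q_A\le p^2+Cp,$$

since $h$ is an absolute constant. □

## 4. Chains of faces

A matrix $L\in\mathbb R^{p\times p}$ generates the flow $Z\mapsto e^{tL}Ze^{tL'}$, which acts linearly on $\mathcal B$. We show that, with at most $p$ exceptions, each of these $p^2$ directions makes a chain of faces skip a dimension.

The next lemma uses a degeneration of the kind employed for spaces of nilpotent matrices in [5].

**Lemma 9.** *Let $\Omega$ span $\mathbb R^w$. Let $\mathfrak n$ be a linear space of nilpotent matrices such that $e^{tL}\Omega\subset\Omega$ for all $L\in\mathfrak n$ and $t\in\mathbb R$. Then*

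$$\dim\operatorname{span}\{\omega\omega'\mid\omega\in\Omega\}\ge w+\dim\mathfrak n .$$

**Proof.** We may assume that $\Omega$ contains the standard basis. The span then contains every diagonal matrix $\Delta$ and, by differentiation, every $L\Delta+\Delta L'$ with $L\in\mathfrak n$. Put $T=\operatorname{diag}(s^{2},s^{4},\dots,s^{2^w})$. Using $LT^2+T^2L'$ and a congruence by $T^{-1}$, it suffices to show that, for some $s>0$, the map

$$(\Delta,L)\mapsto\Delta+L+L'$$

is injective on pairs with $\Delta$ diagonal and $L\in T^{-1}\mathfrak nT$.

As $s\to0$, the spaces $T^{-1}\mathfrak nT$ converge to the space $\mathfrak n_0$ spanned by their lowest order terms, which has the same dimension. The numbers $2^j-2^i$, $i\ne j$, are distinct and nonzero. Hence $\mathfrak n_0$ is spanned by diagonal matrices and off-diagonal matrix units $E_{ij}$.

The elements of $\mathfrak n_0$ are nilpotent, being limits of nilpotent matrices. So it contains no nonzero diagonal matrix, and never both $E_{ij}$ and $E_{ji}$. The map is thus injective for $\mathfrak n_0$, and therefore for small $s$. □

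**Proposition 10.** *If $p\ge16$, then $\ell_p\le D-p^2+p$.*

**Proof.** Take a longest chain $\mathcal B=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_\ell=\{0\}$, and put

$$\delta_j=\dim F_{j-1}-\dim F_j,\qquad\Lambda=\sum_j(\delta_j-1)=D-\ell .$$

Let $\mathfrak g_j$ be the Lie algebra of matrices whose flows preserve $F_0,\dots,F_j$. Put $a_j=\dim\mathfrak g_{j-1}-\dim\mathfrak g_j$ and $\mathfrak s=\mathfrak g_\ell$, so that $\sum_ja_j=p^2-\dim\mathfrak s$.

*The directions that move the chain.* As a maximal proper face of $F_{j-1}$, the face $F_j$ is the zero set of a linear functional $\varphi$ that is nonnegative on $F_{j-1}$. For $L\in\mathfrak g_{j-1}$, let $\varphi_L$ be the derivative of $\varphi$ along the flow, regarded as a functional on $\operatorname{span}F_{j-1}$. It vanishes on $F_j$, since $\varphi$ is minimal there. If $\varphi_L$ is a multiple of $\varphi$, the flow only rescales $\varphi$, and $L\in\mathfrak g_j$. Hence, for any such $\varphi$,

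$$a_j+1\le\dim\operatorname{span}\big(\{\varphi\}\cup\{\varphi_L\mid L\in\mathfrak g_{j-1}\}\big)\le\delta_j . \tag{10}$$

*The structure of $\mathfrak s$.* Suppose that some $L\in\mathfrak s$ has a nonreal eigenvalue. Its eigenvalues on $\operatorname{span}\mathcal B$ are the sums $\lambda_a+\lambda_b+\lambda_c+\lambda_d$ of its eigenvalues on $\mathbb R^p$, one for each monomial. For every $(a,b,c)$, some $d$ makes this sum nonreal. Each monomial corresponds to at most eight ordered quadruples, so at least $p^3/8$ of these eigenvalues are nonreal.

They can occur only on the quotients $\operatorname{span}F_{j-1}/\operatorname{span}F_j$ with $\delta_j\ge2$, whose dimensions add up to at most $2\Lambda$. Then $\Lambda\ge p^3/16\ge p^2$, and we are done.

We may thus assume that all elements of $\mathfrak s$ have real eigenvalues. The invariant form $\operatorname{trace}(L_1L_2)$ is then positive semi-definite on $\mathfrak s$. Its radical $\mathfrak n$ is an ideal, and consists of the nilpotent elements of $\mathfrak s$. On $\mathfrak s/\mathfrak n$ each $\operatorname{ad}L$ is skew-adjoint with real eigenvalues, and so is zero. Thus $[\mathfrak s,\mathfrak s]\subset\mathfrak n$.

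By Engel's theorem $\mathfrak s$ is solvable, and by Lie's theorem it is triangular in some complex basis [7]. Taking the diagonal defines a linear map $\mathfrak s\to\mathbb R^p$ with kernel $\mathfrak n$. Therefore

$$\dim\mathfrak n\ge\dim\mathfrak s-p . \tag{11}$$

*The nilpotent directions.* Let $R_j\subset\mathbb R^p$ be the sum of the ranges of the generators of $F_j$. These subspaces decrease from $\mathbb R^p$ to $\{0\}$, and $\mathfrak s$ preserves them.

Suppose that $R_j\ne R_{j-1}$. Let $\sigma$ be the quotient map of $\mathbb S^p$ by the matrices with range in $R_j$. Let $\Omega$ be the image under $\sigma$ of the generators of $F_{j-1}$, and put $w=\dim\operatorname{span}\Omega$. The algebra $\mathfrak n$ acts on $\operatorname{span}\Omega$ by nilpotent operators, and its fl ows preserve $\Omega$. Denote this action by $\rho_j$. The linear map $[Z]\mapsto\sigma(Z)\otimes\sigma(Z)$ annihilates $F_j$, so Lemma 9 gives

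$$\delta_j\ge w+\dim\rho_j(\mathfrak n).$$

Let $\Pi$ be the orthogonal projector onto $R_j^\perp$. By maximality of $F_j$, we may use $\varphi(Z)=(\operatorname{trace}\Pi Z)^2$ in (10). Then

$$\varphi_L(Z)=4\operatorname{trace}(\Pi Z)\operatorname{trace}(\Pi LZ).$$

Both $\varphi$ and $\varphi_L$ are products of $\operatorname{trace}\Pi Z$ with a linear function of $\sigma(Z)$. Hence $a_j+1\le w$, and

$$\delta_j-1\ge a_j+\dim\rho_j(\mathfrak n)\qquad\text{whenever }R_j\ne R_{j-1}. \tag{12}$$

It remains to show that the actions $\rho_j$ have no common kernel. Let $0\ne L\in\mathfrak n$. Choose $j$ with $LR_j=0$ and $LR_{j-1}\ne0$, and a generator $Z$ of $F_{j-1}$ with $LZ\ne0$. If $\rho_j(L)=0$, then $Y=LZ+ZL'$ has its range in $R_j$. Thus $LY=0$, and

$$e^{tL}Ze^{tL'}=Z+tY\succeq0\quad\text{for all real }t.$$

This forces $Y=0$. The matrix polynomial $e^{tL}Z^{1/2}$ is then bounded, hence constant, contradicting $LZ\ne0$.

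It follows that $\sum_j\dim\rho_j(\mathfrak n)\ge\dim\mathfrak n$. Sum (12) over the steps where it applies and (10) over the others. With (11), this gives

$$\Lambda\ge p^2-\dim\mathfrak s+\dim\mathfrak n\ge p^2-p.\qquad\square$$

## 5. The Carathéodory number and the Cone-LP

Propositions 2, 8 and 10 together give the main result.

**Theorem 11.** *The inequalities (1) hold for all $p\ge16$. In particular, each of $\pi_p$, $\kappa_p$ and $\ell_p$ equals*

$$\tfrac18p^4+\tfrac14p^3-\tfrac58p^2+O(p).$$

In [10], the Cone-LP of a BMI has the feasible set

$$S(\alpha)=\{X\in\mathcal B\mid M(X)-\alpha I\in\mathcal B^*\},\qquad \alpha>0,$$

where $M(X)=\sum_iH_iXH_i'$ and the matrices $H_i$ are built from the data of the BMI.

**Corollary 12.** *The matrices of length $\kappa_p$ form a nonempty relatively open subset of $\mathcal B$. Every nonempty $S(\alpha)$ contains such a matrix.*

**Proof.** Since $\operatorname{trace}\sum_i[Z_i]=\sum_i\Vert Z_i\Vert^2$, the factors of a convergent sequence are bounded. The matrices of length less than $\kappa_p$ therefore form a closed set.

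Let $X$ have length $\kappa_p$, and let $X_0\in S(\alpha)$. Since $M(X)$ is positive semi-definite, it lies in $\mathcal B^*$, and so $X_0+tX\in S(\alpha)$ for $t>0$. This matrix has the length of $X+X_0/t$, which is $\kappa_p$ for large $t$. □

The set $S(\alpha)$ may also contain short matrices, so the corollary is not a lower bound on the cost of solving the BMI.

Over the positive semi-definite cone, a feasible system of $k$ linear equations has a solution of rank at most $\sqrt{2k}$ [2,13]. No such bound holds for the length in $\mathcal B$.

**Corollary 13.** *For $1\le k\le D-p^2-Cp$, there is a system of $k+2$ linear equations that is solvable in $\mathcal B$, and all of whose solutions in $\mathcal B$ have length at least $k$.*

**Proof.** Take the two equations defining the face $F$ in (8), and a linear map $\mathcal A$ sending $\operatorname{span}F$ onto $\mathbb R^k$. Choose $\beta\in\mathcal A(F)$ outside the finitely many subspaces spanned by the images of fewer than $k$ extreme forms of $F$. Add the equations $\mathcal A(X)=\beta$. □

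## 6. Concluding remarks

The Carathéodory bound used in [10] can be lowered to $D-p^2+p$ for $p\ge16$, and by at most $O(p)$ further. Thus, although every matrix in $\mathcal B$ has rank at most $p(p+1)/2$, a factorization that covers the whole cone needs asymptotically $p^4/8$ factors.

We have not determined the linear term. Our constant $C$ depends on the order of the core, and we have not estimated it. The construction gives up the monomials involving at most one block, while the upper bound gives up the diagonal part of the algebra $\mathfrak s$. It remains open whether both losses can be avoided, so that $\kappa_p=D-p^2+O(1)$. The method gives no useful lower bound for small $p$.
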